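# Approximation by three-layer fuzzy neural networks by using a Kakeya construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li and Yasuda showed that four-layer regular fuzzy neural networks (RFNNs) approximate fuzzy-valued measurable functions in the fuzzy integral norm of a finite, sub-additive and continuous fuzzy measure. We prove that finiteness and continuity from above are enough. Our main result is that, for a monotone activation function, three layers suffice and only the thresholds need to be fuzzy. This holds on $\mathbb R$ for all these fuzzy measures, and on $\mathbb R^n$ for those dominated by some Borel measure. For $n\ge2$, the number of neurons that three layers need to approximate Lipschitz functions within $\epsilon$ lies, in the worst case, between $\exp(c/\epsilon)$ and $\exp(C\epsilon^{-5n-6})$.

*Keywords:* Fuzzy measure; Sugeno integral; Approximation; Regular fuzzy neural network; Kakeya set

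## 1 Introduction

A real-valued neural network needs only three layers, that is, one hidden layer, to approximate arbitrary continuous functions ([1, 10]). The fuzzy case is harder, because widths of fuzzy numbers add up and never cancel. It was studied by Buckley and Hayashi [2], Liu [19], Huang and Wu [11] and others. Liu obtained uniform approximation of continuous fuzzy-valued functions by RFNNs with four layers. Li, Li and Yasuda [16] used Lusin's theorem to pass to measurable functions and the fuzzy integral norm, for finite, sub-additive and continuous fuzzy measures. Cao, Wang and Li treated the Choquet integral norm [3] and applied a Lusin theorem for weakly null-additive measures to RFNNs [4]. For scalar functions, Lusin theorems and density criteria under other conditions are given in [17, 18, 20, 23].

In this note we strengthen the theorem of [16] in three ways.

* Sub-additivity and continuity from below are dropped, and no form of null-additivity replaces them (Theorem 3.1(1)). Lusin's theorem can fail in this generality [23].
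* One hidden layer is removed, and all connection weights are real (Theorem 3.1(2)). Here the activation function is monotone. If $n\ge2$, the fuzzy measure is also assumed to vanish on the null sets of some Borel measure, which may be singular.
* For $n\ge2$ the price of removing the layer is shown to be exponential in a power of $1/\epsilon$, from above and from below. In these dimensions the layer cannot be removed at all in the uniform or Choquet norm (Theorem 3.2).

We know of no earlier three-layer theorem of this kind. Its geometric step, Proposition 3.3, adapts the binary-digit form of the Kakeya construction (see Keich [15]). It also uses the fact, familiar from Fefferman [8], that tubes which overlap heavily in one region can be separated in another. The closest earlier results are the covering and projection theorems of Davies [6], Falconer [7] and, for arbitrary planar measures, Csörnyei [5]. They control a union of lines or planes, whereas we must control the values of a sum.

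## 2 Preliminaries

Let $T\subset\mathbb R^n$ be a Borel set. A ***fuzzy measure*** on $T$ is a monotone nonnegative set function $\mu$ on the Borel subsets of $T$ with $\mu(\emptyset)=0$. Throughout, $\mu$ is finite and ***continuous from above***: $E_k\downarrow E$ implies $\mu(E_k)\to\mu(E)$.

We call $\mu$ ***dominated*** if there is a Borel probability measure $\lambda$ such that $\lambda(E)=0$ implies $\mu(E)=0$. In that case
$$\lambda(E_k)\to0\quad\Longrightarrow\quad\mu(E_k)\to0.\tag{2.1}$$
Otherwise some subsequence would have $\sum\lambda(E_k)<\infty$ and $\mu(E_k)\ge\epsilon>0$. Its upper limit would be $\lambda$-null and have $\mu$-measure at least $\epsilon$.

Distorted probabilities are dominated. So are all uniformly exhaustive, sub-additive, continuous fuzzy measures [12]. Under the hypotheses of [16], therefore, only counterexamples to Maharam's problem such as Talagrand's [22] fail to be dominated.

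The ***fuzzy integral*** of a Borel function $f\ge0$ is
$$(S)\int_T f\,d\mu=\sup_{\alpha\ge0}\,[\alpha\wedge\mu(\{f\ge\alpha\})].$$
Directly from the definition,
$$\mu(\{f>\epsilon\})\le\epsilon\ \Rightarrow\ (S)\int_Tf\,d\mu\le\epsilon,\qquad (S)\int_Tf\,d\mu<\epsilon\ \Rightarrow\ \mu(\{f\ge\epsilon\})<\epsilon.\tag{2.2}$$

We write $|E|$ for Lebesgue measure, and $C_n$ for constants depending only on $n$. The following known results will be used.

**Theorem 2.1** (1) (Lebesgue–Hausdorff, see [14, 11.6]) *A class of real functions on $\mathbb R^n$ that contains the continuous functions and is closed under pointwise limits of sequences contains all Borel functions.*

(2) (Frolík [9]) *A Borel map from a Borel subset of $\mathbb R^n$ into a metric space has separable range.*

**Theorem 2.2** *Let $\sigma:\mathbb R\to\mathbb R$ be bounded, continuous and nonconstant, and consider the real functions $f_N(x)=\sum_{j=1}^Nv_j\sigma(\langle u_j,x\rangle+\theta_j)$.*

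(1) (Hornik [10]) *They are dense in $C(K)$ for every compact $K\subset\mathbb R^n$.*

(2) (Barron [1]) *If $\sigma$ has distinct limits at $\pm\infty$ and $f$ is smooth with compact support, then $f_N$ can be chosen with $\int_{[0,1]^n}|f-f_N|^2dx=O(1/N)$.*

**Theorem 2.3** (Katz [13]) *For unit vectors $e_1,\dots,e_N\in\mathbb R^2$ let*
$$\mathcal Mh(y)=\max_j\,\sup_{r>0}\frac1{2r}\int_{-r}^r|h(y+se_j)|\,ds.$$
*Then $|\{\mathcal Mh>\tau\}|\le C\log(N+1)\,\tau^{-2}\|h\|_2^2$ for all $h\in L^2(\mathbb R^2)$ and $\tau>0$, with an absolute constant $C$.*

## 3 Approximation in fuzzy mean by three-layer regular fuzzy neural networks

Let $\mathcal F_0(\mathbb R)$ be the set of fuzzy numbers $\tilde A$ of bounded support, with level sets $\tilde A_\alpha=[a_\alpha^-,a_\alpha^+]$, $0\le\alpha\le1$. Put
$$d(\tilde A,\tilde B)=\sup_\alpha\,\bigl(|a_\alpha^--b_\alpha^-|\vee|a_\alpha^+-b_\alpha^+|\bigr),\qquad|\tilde A|=d(\tilde A,0).$$
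Sums, products and continuous functions of fuzzy numbers are defined by the extension principle. Their level sets are the images of the level sets of the arguments [21]. Hence, for real $a,b$,
$$d\Bigl(\sum\tilde A_k,\sum\tilde B_k\Bigr)\le\sum d(\tilde A_k,\tilde B_k),\quad d(a\tilde A,b\tilde A)\le|a-b|\,|\tilde A|,\quad d(a\tilde A,a\tilde B)=|a|\,d(\tilde A,\tilde B),\tag{3.1}$$
and $(a+b)\tilde A=a\tilde A+b\tilde A$ when $a,b\ge0$.

Let $\mathcal L(T)$ be the set of Borel maps $\tilde F:T\to(\mathcal F_0(\mathbb R),d)$. Remark 3.1 explains this choice of measurability. By Theorem 2.1(2), $d(\tilde F,\tilde G)$ is a Borel function for $\tilde F,\tilde G\in\mathcal L(T)$, and we set
$$\Delta_S(\tilde F,\tilde G)=(S)\int_Td(\tilde F,\tilde G)\,d\mu.$$

Unless stated otherwise, $\sigma$ is bounded, continuous and nonconstant. The four-layer class $\mathcal H[\sigma]$ of [16, 19] consists of the functions
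$$\tilde H(x)=\sum_k\tilde W_k\sum_j\tilde V_{kj}\,\sigma\Bigl(\sum_{i=1}^nx_i\tilde U_{ji}+\tilde\Theta_j\Bigr),$$
with finite sums and parameters in $\mathcal F_0(\mathbb R)$. In its subclass $\mathcal H_0[\sigma]$, all parameters except the $\tilde W_k$ are real.

The three-layer class $\mathcal G[\sigma]\subset\mathcal H[\sigma]$ consists of the functions
$$\tilde G(x)=\sum_{j=1}^N\tilde V_j\,\sigma\Bigl(\sum_{i=1}^nx_i\tilde U_{ji}+\tilde\Theta_j\Bigr),$$
whose summands we call neurons. In its subclass $\mathcal G_0[\sigma]$, only the thresholds are fuzzy:
$$\tilde G(x)=\sum_{j=1}^Nv_j\,\sigma(\langle u_j,x\rangle+\tilde\Theta_j),\qquad v_j\in\mathbb R,\ u_j\in\mathbb R^n.$$
All these functions are continuous with respect to $d$.

**Definition 3.1** (cf. [16]) A class $\mathcal N$ is a *pan-approximator* of $\mathcal L(T)$ in the sense of $\Delta_S$ if $\inf_{\tilde H\in\mathcal N}\Delta_S(\tilde F,\tilde H)=0$ for every $\tilde F\in\mathcal L(T)$.

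The first proposition replaces Lusin's theorem. Each new exceptional set is chosen relative to the earlier ones, so no additivity is needed.

**Proposition 3.1** *Let $\mathcal N$ be a class of continuous maps $\mathbb R^n\to\mathcal F_0(\mathbb R)$. Suppose that every function*
$$\sum_{k=1}^m|\phi_k(x)|\,\tilde A_k\tag{3.2}$$
*with continuous real $\phi_k$ is the pointwise limit of a sequence in $\mathcal N$. Then $\mathcal N$ is a pan-approximator of $\mathcal L(T)$.*

**Proof.** Extending functions by $0$ and $\mu$ by $E\mapsto\mu(E\cap T)$, we may take $T=\mathbb R^n$. Let $\mathcal N^*$ be the set of $\tilde F\in\mathcal L(T)$ such that, for every Borel set $E$ and every $\epsilon>0$, some $\tilde H\in\mathcal N$ satisfies
$$\mu\bigl(E\cup\{d(\tilde F,\tilde H)>\epsilon\}\bigr)<\mu(E)+\epsilon.$$
Clearly $\mathcal N\subset\mathcal N^*$.

We claim that $\mathcal N^*$ is closed under pointwise limits. Let $\tilde F_k\to\tilde F$ with $\tilde F_k\in\mathcal N^*$, and fix $E$ and $\epsilon$. The sets $B_k=\bigcup_{l\ge k}\{d(\tilde F_l,\tilde F)>\epsilon/2\}$ decrease to $\emptyset$. So $\mu(E\cup B_k)<\mu(E)+\epsilon/2$ for some $k$. Applying the property of $\tilde F_k$ to the set $E\cup B_k$, we find $\tilde H\in\mathcal N$ with
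$$\mu\bigl(E\cup B_k\cup\{d(\tilde F_k,\tilde H)>\epsilon/2\}\bigr)<\mu(E\cup B_k)+\epsilon/2<\mu(E)+\epsilon.$$
The set on the left contains $E\cup\{d(\tilde F,\tilde H)>\epsilon\}$, which proves the claim.

Thus $\mathcal N^*$ contains the functions (3.2). By Theorem 2.1(1), applied to $\phi_1,\dots,\phi_m$ one at a time, it also contains them for Borel $\phi_k$. In particular it contains every finitely-valued member of $\mathcal L(T)$.

Given $\tilde F\in\mathcal L(T)$, take a sequence $(\tilde A_l)$ dense in its range. Let $\tilde F_k(x)$ be the first nearest point to $\tilde F(x)$ among $\tilde A_1,\dots,\tilde A_k$. Then $\tilde F_k\to\tilde F$ pointwise, so $\tilde F\in\mathcal N^*$. Now take $E=\emptyset$ and use (2.2). □

**Definition 3.2** Let $\Lambda(s)=\max(0,1-|s|)$. A *tent sum* with $R$ terms is a function
$$\tilde\Psi(x)=\sum_{j=1}^R\Lambda(\ell_j(x))\,\tilde A_j,$$
where the $\ell_j:\mathbb R^n\to\mathbb R$ are affine and $\tilde A_j\in\mathcal F_0(\mathbb R)$.

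A difference quotient moves the fuzzy coefficients of a tent sum into the thresholds.

**Proposition 3.2** *Let $\sigma$ be monotone. For every tent sum $\tilde\Psi$ as above and every integer $p\ge1$, there is $\tilde G\in\mathcal G_0[\sigma]$ with at most $2pR$ neurons such that*
$$\sup_{x\in\mathbb R^n}d(\tilde\Psi(x),\tilde G(x))\le\frac3{\sqrt p}\sum_{j=1}^R|\tilde A_j|.$$

**Proof.** By (3.1) it suffices to treat one term $\Lambda(\ell(x))\tilde A$ with $|\tilde A|>0$. The function
$$\sigma_0=\frac{\sigma-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}$$
is nondecreasing, with limits $0$ and $1$.

Put $\Phi(s)=\int_{-\infty}^s\Lambda$, and define $s_1<\dots<s_p$ by $\Phi(s_k)=(k-\frac12)/p$. The step function $\frac1p\sum_k\chi_{[s_k,\infty)}$ is within $1/(2p)$ of $\Phi$. Choose $K>0$ so large that, for each $s$, we have $|\sigma_0(K(s-s_k))-\chi_{[s_k,\infty)}(s)|\le1/(2p)$ for all but at most one $k$. Then
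$$\Phi_p(s)=\frac1p\sum_{k=1}^p\sigma_0(K(s-s_k))\quad\text{satisfies}\quad\sup|\Phi_p-\Phi|\le\frac2p.$$
For $h>0$ define
$$\tilde G(x)=\frac1{hp}\sum_{k=1}^p\Bigl[\sigma_0\bigl(K(\ell(x)-s_k)+Kh\tilde A\bigr)-\sigma_0\bigl(K(\ell(x)-s_k)\bigr)\Bigr].$$
The real constants $\sigma(-\infty)$ cancel, so $\tilde G\in\mathcal G_0[\sigma]$ with $2p$ neurons. Since $\sigma_0$ is nondecreasing, the endpoints of $\tilde G(x)_\alpha$ are
$$\frac{\Phi_p(\ell(x)+ha_\alpha^\pm)-\Phi_p(\ell(x))}h.$$
As $\Phi'=\Lambda$ is 1-Lipschitz, they differ from $\Lambda(\ell(x))a_\alpha^\pm$ by at most $4/(ph)+h|\tilde A|^2/2$. Take $h=2/(|\tilde A|\sqrt p)$. □

For $n\ge2$ each tent is constant along hyperplanes, and its unwanted part cannot be subtracted. The next proposition piles these parts up on a small random set. Write $I=[0,1]^n$.

**Proposition 3.3** *Let $t_1,\dots,t_D$ be affine functions with $|t_i|\le1$ on $I$. Let $0<\eta\le1$, $\gamma=(\eta/2)^D$, and let $m,M$ be positive integers. There is a random function $g$, equal to $6/M$ times a sum of $M2^{Dm}$ functions $\Lambda\circ\ell$ with $\ell$ affine, such that for every $x\in I$:*

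(1) *if $t_i(x)\ge\eta$ for all $i$, then $\Pr(|g(x)-1|>\delta)\le12/(\gamma M\delta^2)$ for all $\delta>0$;*

(2) *if $t_i(x)\le-\eta$ for some $i$, then $\Pr(g(x)\ne0)\le2M/(m\eta)$.*

**Proof.** Put $J=Dm$. For $j=(i-1)m+r$ with $1\le i\le D$ and $1\le r\le m$, and for $\omega\in\{0,1\}^J$, define the affine functions
$$a_j(x)=\Bigl(\frac\eta2\Bigr)^{i-1}\Bigl(t_i(x)+1-\frac rm\Bigr),\qquad P_\omega(x)=\sum_{j=1}^J\omega_j2^{-j}a_j(x).$$
On $I$ we have $|a_j|\le2$ and $|P_\omega|\le2$. Let $\xi$ be uniformly distributed on $[-3,3]$, and put
$$X(x)=6\sum_\omega\Lambda\bigl(2^J(P_\omega(x)-\xi)\bigr).$$
Each of the $2^J$ tents has expectation $2^{-J}/6$, so $\mathbb EX(x)=1$ for all $x\in I$. Let $g$ be the average of $M$ independent copies of $X$.

(1) The numbers $a_j(x)$ decrease within each block of $m$ indices. The last one in block $i$ is at least $(\eta/2)^{i-1}\eta=2(\eta/2)^i$. The first one in block $i+1$ is at most $2(\eta/2)^i$. Hence
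$$a_1(x)\ge\dots\ge a_J(x)\ge2\gamma.$$
If $\omega$ and $\omega'$ first differ at the index $j$, then
$$|P_\omega(x)-P_{\omega'}(x)|\ge a_j(x)\Bigl(2^{-j}-\sum_{k=j+1}^J2^{-k}\Bigr)\ge2^{1-J}\gamma.$$
So at most $1+1/\gamma\le2/\gamma$ of the numbers $P_\omega(x)$ lie within $2^{-J}$ of $\xi$. Thus $0\le X(x)\le12/\gamma$, and $\mathbb EX(x)^2\le12/\gamma$. Chebyshev's inequality gives (1).

(2) Let $t_i(x)\le-\eta$. Put $r=\lfloor m(1+t_i(x))\rfloor$ and $j_0=(i-1)m+r$. Then $r\ge0$ and $J-j_0\ge m-r\ge m\eta$.

For $1\le s\le m-r$ we have $|a_{j_0+s}(x)|\le s/m$. For $m-r<s\le J-j_0$ we have $|a_{j_0+s}(x)|\le2$. In both cases $|a_{j_0+s}(x)|\le2s/(m\eta)$. Since $\sum_{s\ge1}s2^{-s}=2$,
$$\Bigl|P_\omega(x)-\sum_{j\le j_0}\omega_j2^{-j}a_j(x)\Bigr|\le\frac{4\cdot2^{-j_0}}{m\eta}.$$
Also $2^{-J}\le2^{-j_0}2^{-m\eta}\le2^{-j_0}/(m\eta)$. So $X(x)\ne0$ forces $\xi$ to lie within $5\cdot2^{-j_0}/(m\eta)$ of one of at most $2^{j_0}$ partial sums. This event has probability at most $10/(6m\eta)\le2/(m\eta)$. Summing over the $M$ copies gives (2). □

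For continuous $\tilde F:I\to\mathcal F_0(\mathbb R)$, put $\|\tilde F\|=\max_I|\tilde F|$ and
$$\rho_{\tilde F}(h)=\sup\{d(\tilde F(x),\tilde F(y)):\|x-y\|_\infty\le h\}.$$

**Proposition 3.4** *Let $\sigma$ be monotone, $\lambda$ any Borel probability measure on $I$, and $\tilde F:I\to\mathcal F_0(\mathbb R)$ continuous. For every integer $q\ge1$ there is $\tilde G\in\mathcal G_0[\sigma]$ with at most $\exp(C_nq^{5n+6})$ neurons such that*
$$\lambda\Bigl(\Bigl\{d(\tilde F,\tilde G)>\rho_{\tilde F}(1/q)+\frac{2\|\tilde F\|}q\Bigr\}\Bigr)\le\frac{C_n}q.$$

**Proof.** Put
$$D=2n,\quad\eta=q^{-2},\quad\gamma=(\eta/2)^D,\quad M=q^3/\gamma=4^nq^{4n+3},\quad m=Mq^{n+3}=4^nq^{5n+6}.$$
For $z\in[0,1/q)^n$, let $E_z$ be the set of $x\in I$ such that $\operatorname{dist}(x_i,z_i+q^{-1}\mathbb Z)<2\eta$ for some $i$. The average of $\lambda(E_z)$ over $z$ is at most $4n\eta q=4n/q$. Fix $z$ with $\lambda(E_z)\le4n/q$.

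At most $(2q)^n$ cubes $Q=\prod_i[b_i,b_i+1/q)$ of the grid $z+q^{-1}\mathbb Z^n$ meet $I$. For each of them choose $c_Q\in Q\cap I$. Let $g_Q$ be given by Proposition 3.3 for the $2n$ functions
$$\frac{x_i-b_i}2,\qquad\frac{b_i+1/q-x_i}2\qquad(1\le i\le n),$$
which are bounded by $1$ in absolute value on $I$.

Let $x\in I\setminus E_z$ lie in $Q$. Then case (1) of Proposition 3.3 applies to $g_Q(x)$, and case (2) applies to $g_{Q'}(x)$ for every $Q'\ne Q$. So the statement
$$|g_Q(x)-1|\le1/q\quad\text{and}\quad g_{Q'}(x)=0\ \text{ for all }Q'\ne Q\tag{3.3}$$
fails with probability at most
$$\frac{12q^2}{\gamma M}+(2q)^n\frac{2M}{m\eta}=\frac{12+2^{n+1}}q.$$
By Fubini's theorem we can fix the functions $g_Q$ so that (3.3) holds outside a set of $\lambda$-measure at most $(4n+12+2^{n+1})/q$.

Put $\tilde\Psi(x)=\sum_Qg_Q(x)\tilde F(c_Q)$. Wherever (3.3) holds, (3.1) gives
$$d(\tilde F(x),\tilde\Psi(x))\le\rho_{\tilde F}(1/q)+\|\tilde F\|/q.$$
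All terms of $g_Q$ are nonnegative, so the distributive law applies and $\tilde\Psi$ is a tent sum. It has $R\le(2q)^nM2^{2nm}$ terms, with coefficients $|\tilde A_j|\le6\|\tilde F\|$. Proposition 3.2 with $p=(18Rq)^2$ gives $\tilde G\in\mathcal G_0[\sigma]$ within $\|\tilde F\|/q$ of $\tilde\Psi$ everywhere. It has at most $648R^3q^2\le\exp(C_nq^{5n+6})$ neurons. □

We can now prove the main result. Its first part contains both assertions of [16, Theorem 3.1], since $\mathcal H_0[\sigma]\subset\mathcal H[\sigma]$ and simple functions belong to $\mathcal L(T)$.

**Theorem 3.1** *Let $T\subset\mathbb R^n$ be a Borel set, $\mu$ a finite fuzzy measure on $T$ that is continuous from above, and $\sigma$ bounded, continuous and nonconstant.*

(1) *$\mathcal H_0[\sigma]$ is a pan-approximator of $\mathcal L(T)$ in the sense of $\Delta_S$.*

(2) *Suppose that $\sigma$ is monotone, and that $n=1$ or $\mu$ is dominated. Then the three-layer class $\mathcal G_0[\sigma]$ is a pan-approximator of $\mathcal L(T)$ in the sense of $\Delta_S$.*

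**Proof.** As before, we may take $T=\mathbb R^n$.

(1) By Theorem 2.2(1), each $|\phi_k|$ in (3.2) is a locally uniform limit of real networks. By (3.1), the function (3.2) is then a pointwise limit of members of $\mathcal H_0[\sigma]$. Apply Proposition 3.1.

(2) First let $n=1$. For continuous $\tilde F$ consider the tent sums
$$\tilde\Psi_q(x)=\sum_{|k|\le q^2}\Lambda(qx-k)\,\tilde F(k/q).$$
For $|x|\le q$ the weights are nonnegative, sum to $1$, and vanish unless $|x-k/q|<1/q$. By (3.1), $\tilde\Psi_q\to\tilde F$ locally uniformly. By Proposition 3.2, $\tilde F$ is a locally uniform limit of members of $\mathcal G_0[\sigma]$. So Proposition 3.1 applies.

Now let $n$ be arbitrary and let $\lambda$ dominate $\mu$. Fix $\tilde F\in\mathcal L(T)$ and $0<\epsilon<1$. By (2.1) there is $\delta\in(0,\epsilon)$ such that $\lambda(E)\le\delta$ implies $\mu(E)\le\epsilon$. Part (1) for $\lambda$, together with (2.2), gives a continuous $\tilde H$ with
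$$\lambda(\{d(\tilde F,\tilde H)\ge\delta/3\})<\delta/3.$$
Choose a closed cube $I'$ with $\lambda(\mathbb R^n\setminus I')<\delta/3$. The class $\mathcal G_0[\sigma]$ is invariant under affine changes of $x$. So Proposition 3.4 applies to $\tilde H$ and the normalized restriction of $\lambda$ to $I'$. For large $q$ it gives $\tilde G\in\mathcal G_0[\sigma]$ with
$$\lambda(I'\cap\{d(\tilde H,\tilde G)>\delta/3\})<\delta/3.$$
Hence $\lambda(\{d(\tilde F,\tilde G)>\epsilon\})\le\delta$. The same set has $\mu$-measure at most $\epsilon$, and (2.2) gives $\Delta_S(\tilde F,\tilde G)\le\epsilon$. □

The proof also shows that, for $n=1$ and monotone $\sigma$, Liu's uniform approximation theorem [19] holds with three layers. The situation for $n\ge2$ is different. Let $\mathrm{Lip}(I)$ be the set of $\tilde F:I\to\mathcal F_0(\mathbb R)$ with $\|\tilde F\|\le1$ and $\rho_{\tilde F}(h)\le h$ for all $h>0$.

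**Theorem 3.2** *Let $n\ge2$ and $T=I$.*

(1) *Let $\sigma$ be monotone and $\mu$ any Borel probability measure. For every $\tilde F\in\mathrm{Lip}(I)$ and $0<\epsilon<1$, there is $\tilde G\in\mathcal G_0[\sigma]$ with at most $\exp(C_n\epsilon^{-5n-6})$ neurons and $\Delta_S(\tilde F,\tilde G)\le\epsilon$.*

(2) *Let $\mu$ be Lebesgue measure. There are $\tilde F_0\in\mathrm{Lip}(I)$ and an absolute constant $c>0$ such that, for every continuous $\sigma$, bounded or not, and every $\tilde G\in\mathcal G[\sigma]$ with $N\ge1$ neurons,*
$$\Delta_S(\tilde F_0,\tilde G)\ge\frac c{\log(N+1)}\qquad\text{and}\qquad\int_Id(\tilde F_0,\tilde G)\,dx\ge c.$$

(3) *For Lebesgue measure and $\sigma$ as in (1), there is a four-layer network $\tilde H\in\mathcal H_0[\sigma]$ with $O(\epsilon^{-3})$ hidden units and $\Delta_S(\tilde F_0,\tilde H)\le\epsilon$.*

**Proof.** (1) Apply Proposition 3.4 with $q=\lceil\max(3,C_n)/\epsilon\rceil$ and use (2.2).

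(2) Let $o=(\frac12,\frac12)$, and consider the planar sets
$$B=\{y:|y-o|\le\tfrac1{10}\},\qquad Y=\{y:\tfrac15\le|y-o|\le\tfrac12\}.$$
Fix a smooth $f:\mathbb R^2\to[0,1]$ with $f=1$ on $B$ and $f(y)=0$ for $|y-o|\ge\frac15$. Put $\tilde F_0(x)=f(x_1,x_2)\cdot[0,b]$, where the interval $[0,b]$ is regarded as a fuzzy number. We fix $b>0$ so small that $\tilde F_0\in\mathrm{Lip}(I)$.

Fix $x_3,\dots,x_n\in[0,1]$ and regard all functions as functions of $y=(x_1,x_2)\in[0,1]^2$. Let $w_j(y)\ge0$ be the length of the 1-level set of the $j$th neuron. The 1-level set of $\tilde G$ has length $w=\sum_jw_j$, so
$$|w-bf|\le2\,d(\tilde F_0,\tilde G).\tag{3.4}$$

Since all $x_i\ge0$, the argument of $\sigma$ in the $j$th neuron has 1-level set $[\ell_j^-(y),\ell_j^+(y)]$ with $\ell_j^\pm$ affine. Choose a unit vector $e_j$ along which $\ell_j^-$ is constant. Replacing $e_j$ by $-e_j$ if necessary, we may assume that $\ell_j^+$ is nondecreasing along it. The interval then increases along $e_j$, and so does the 1-level set of the neuron. For $y\in B$ and $s\in\Sigma=[\frac3{10},\frac4{10}]$ we therefore have
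$$y+se_j\in Y,\qquad w_j(y)\le w_j(y+se_j).$$

For a Borel set $E\subset[0,1]^2$, let $Z_E$ be the set of $y\in B$ such that $|\{s\in\Sigma:y+se_j\in E\}|>\frac1{20}$ for some $j$. For $y\in B\setminus Z_E$ and every $j$,
$$w_j(y)\le20\int_\Sigma(w_j\chi_{Y\setminus E})(y+se_j)\,ds.$$
Integrating in $y$ and summing over $j$, we get
$$\int_{B\setminus Z_E}w\le2\int_{Y\setminus E}w.\tag{3.5}$$
Moreover $\mathcal M\chi_E>\frac1{16}$ on $Z_E$, as one sees by taking $r=\frac4{10}$. By Theorem 2.3,
$$|Z_E|\le256\,C\log(N+1)\,|E|.\tag{3.6}$$

Taking $E=\emptyset$ in (3.5) and using (3.4), we obtain
$$b|B|\le2\int_Bd(\tilde F_0,\tilde G)+4\int_Yd(\tilde F_0,\tilde G).$$
Integration over $x_3,\dots,x_n$ gives $\int_Id(\tilde F_0,\tilde G)\,dx\ge b|B|/4$, which is the second inequality.

For the first we may assume $\Delta_S(\tilde F_0,\tilde G)<b/4$. Take any $\epsilon$ with $\Delta_S(\tilde F_0,\tilde G)<\epsilon\le b/4$. By (2.2) and Fubini's theorem, we can choose $x_3,\dots,x_n$ so that $E=\{y:d(\tilde F_0,\tilde G)\ge\epsilon\}$ has $|E|<\epsilon$. By (3.4), $w\ge b/2$ on $B\setminus E$ and $w\le2\epsilon$ on $Y\setminus E$. So (3.5) gives
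$$\tfrac b2\,(|B|-|Z_E|-\epsilon)\le4\epsilon.$$
Together with (3.6), this yields
$$|B|\le\bigl(1+8/b+256\,C\log(N+1)\bigr)\,\epsilon.$$
Let $\epsilon$ decrease to $\Delta_S(\tilde F_0,\tilde G)$.

(3) Take $f_N$ from Theorem 2.2(2) and put $\tilde H(x)=f_N(x_1,x_2)\cdot[0,b]$. By (3.1) and Chebyshev's inequality, $|\{d(\tilde F_0,\tilde H)>\epsilon\}|=O(N^{-1}\epsilon^{-2})$. This is at most $\epsilon$ for some $N=O(\epsilon^{-3})$, and (2.2) applies. □

The Choquet integral for Lebesgue measure is the ordinary integral. So Theorem 3.2(2) shows that, for $n\ge2$, Theorem 3.1(2) has no analogue in the Choquet norm or the uniform norm.

**Remark 3.1** The space $(\mathcal F_0(\mathbb R),d)$ is not separable, contrary to a statement in [16]. For this reason, measurability of the level endpoints alone is not sufficient, either there or here. For $x\in(0,1)$ let $\tilde F(x)_\alpha=[0,1]$ if $\alpha\le x$, and $\tilde F(x)_\alpha=\{0\}$ if $\alpha>x$. The endpoints are Borel in $x$, but $d(\tilde F(x),\tilde F(y))=1$ for $x\ne y$. Every $\tilde H\in\mathcal H[\sigma]$ has separable range, so $d(\tilde F(x),\tilde H(x))\ge\frac12$ for all but countably many $x$. Thus the error for Lebesgue measure is at least $\frac12$.

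**Remark 3.2** Monotonicity cannot simply be deleted from Theorem 3.1(2), even if $\mathcal G_0[\sigma]$ is replaced by $\mathcal G[\sigma]$. Take $\sigma=\sin$ and Lebesgue measure on $T=[1,2]$. Below, $\asymp$ means equality up to absolute constant factors.

The 1-level set of a neuron is $V\cdot\sin([\ell-r,\ell+r])$. Here $V$ is an interval, $\ell$ is affine, and $r=r_0+r_1x$ with $r_0,r_1\ge0$. With $\bar r=\min(r,1)$, the length of this set is
$$\asymp\operatorname{diam}V\cdot(|\sin\ell|+\bar r)+\max_{v\in V}|v|\cdot\bar r\,(|\cos\ell|+\bar r).$$
Since $\bar r$ varies by a factor of at most $2$ on $T$, this is $\asymp\beta_0+\beta_1|\sin\ell|+\beta_2|\cos\ell|$ with constants $\beta_i\ge0$.

For affine $\ell$ and Borel $E\subset T$ with $|E|\ge\frac14$, we have $\sup_T|\sin\ell|\le C\int_E|\sin\ell|$ with $C$ absolute. Indeed, if $|\ell'|\ge1$, the integral is bounded below by an absolute constant. If $|\ell'|<1$, then $|\sin\ell|\asymp|\ell-k\pi|$ on $T$ for one integer $k$, and the inequality holds for absolute values of affine functions. The same applies to $\cos\ell$.

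Summing over the neurons, the length $w$ of the 1-level set of any $\tilde G\in\mathcal G[\sin]$ satisfies $\sup_Tw\le C'\int_Ew$. Let $\tilde F=\chi_{[1,3/2]}\cdot[0,1]$ and suppose $\Delta_S(\tilde F,\tilde G)<\epsilon\le\frac14$. Then $w\ge1-2\epsilon$ somewhere, while $w\le2\epsilon$ on a set of measure at least $\frac14$. This is impossible for small $\epsilon$.

**Remark 3.3** Two questions remain open. We do not know whether domination can be omitted from Theorem 3.1(2) when $n\ge2$. Nor do we know the exact power of $1/\epsilon$ in the logarithm of the number of neurons, which Theorem 3.2 places between $1$ and $5n+6$.
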